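# Does Any Bound Suffice? Deciding Provability by Bounded Invariants for Symmetric Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esparza, Raskin and Welzel-Mohr overapproximate the reachable configurations of a length-preserving regular transition system by a decreasing sequence of regular sets $\mathit{IndInv}_b$, obtained from the inductive CNF formulas with at most $b$ clauses. For each given $b$, one can decide whether $\mathit{IndInv}_b$ proves a regular safety property.

We ask whether one can decide that *some* $b$ does. In general one cannot, even for safe systems whose transitions rewrite two adjacent letters. Our main result is that the problem is decidable, and EXPSPACE-complete, when the transition relation is invariant under permutations of the processes. Safety itself is undecidable for these symmetric systems. We also show that if some bound suffices for a symmetric system, then a triply exponential bound does, and that three exponentials can be necessary. The proof shows that tracking a bounded number of processes exactly is as powerful as using a bounded number of clauses, and determines whether any number is enough by means of network flows.

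*Keywords:* parameterized verification, regular model checking, inductive invariants, sequential flows.

## 1. Introduction

Regular model checking [BJNT00] describes a parameterized system by finite automata. A configuration is a word with one letter per process, an automaton gives the initial configurations, and a length-preserving transducer gives the transitions. Since safety is undecidable, verification methods search for a regular invariant that excludes the unsafe configurations.

Esparza, Raskin and Welzel-Mohr [ERW25] organize this search by the number of clauses. Their set $\mathit{IndInv}_b$ consists of the configurations that no inductive formula with at most $b$ clauses can show to be unreachable. These sets are effectively regular, and their intersection is the set of reachable configurations. So one can try $b=1,2,\ldots$ until the property is proved. The least successful $b$, the *index*, is proposed there as a measure of the difficulty of the proof. It is $1$ for most of the benchmark properties, and separate arguments give $2$ or $3$ for a few others.

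This search can run forever on a safe system, because the number of clauses needed may grow with the number of processes. This already happens for a semaphore (Example 3.3). In this paper we ask whether one can tell in advance if the search will succeed. We call an instance *boundedly provable* if it does. To our knowledge, this decision problem has not been studied.

For arbitrary systems, a short argument shows that bounded provability is undecidable (Theorem 4.1). The argument uses communication between neighbours. Our main results concern *symmetric* systems, whose transitions do not depend on the order of the processes. The initial and unsafe configurations may still be arbitrary regular sets. The class contains rendezvous systems [GS92], broadcast protocols [EFM99], protocols with global guards [EK00], and their combinations, such as the Berkeley and Dragon cache coherence models of [ERW25]. Safety is undecidable for it, since the number of processes in a state can serve as a counter with a zero test. For symmetric systems we prove:

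- Bounded provability is EXPSPACE-complete (Corollary 5.8 and Theorem 6.2).
- The index of a boundedly provable instance is at most triply exponential in its size, and there are instances of size polynomial in $n$ with finite index at least $2^{2^{2^n}-1}$ (Theorem 7.1).

The upper bounds come from a normal form (Theorem 5.7). A formula with few clauses can still mention every process, and can treat different groups of processes differently. We show that one kind of argument is always enough. Group the processes by their states in the initial and in the unsafe configuration. In each group, follow doubly exponentially many processes exactly, and record only the set of states occupied by the others. If this fails, then every $b$ fails.

**Related work.** The closest results are those of [ERW25] and of Czerner, Esparza, Krasotin and Welzel-Mohr [CEKW24]. The latter prove EXPSPACE-completeness of safety checking with a regular abstraction framework supplied in the input; see [EK25] for liveness. These results concern one abstraction at a time, whereas our problem quantifies over infinitely many. The existence of invariants in a prescribed language is studied in [PIS+16]. View abstraction [AHH13] gives a hierarchy indexed by the number of processes inspected together. It is complete for a class of well-quasi-ordered systems that includes Petri nets, which the semaphore shows to be false for the clause hierarchy.

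Our normal form combines Cartesian abstraction [MPR06] with the spotlight principle [WW07], from which we take its name. Its analysis uses the sequential flows introduced by Colcombet, Fijalkow and Ohlmann [CFO21]. The pumping lemma for flows (Lemma 5.5) is a variant of results of Gimbert, Mascle and Totzke [GMT25], and we do not claim it as new. The separation of small from large counts follows Rackoff [Rac78], and our lower bounds use Lipton's repeated squaring [Lip76].

**Structure of the paper.** Section 2 fixes notation, and Section 3 translates formulas into partitions of the processes. Section 4 proves undecidability. Sections 5 and 6 determine the complexity for symmetric systems, Section 7 bounds their index, and Section 8 concludes. Appendix A proves the pumping lemma.

## 2. Preliminaries

We write $[m,n]$ for $\{m,\ldots,n\}$ and $w[i]$ for the $i$-th letter of a word $w$. A pair of words of equal length over $\Sigma$ is identified with a word over $\Sigma^2$. Throughout, $\sigma=|\Sigma|$.

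**Regular transition systems.** A *regular transition system* (RTS) consists of an alphabet $\Sigma$, an NFA $\mathcal I$ for the initial configurations, and an NFA $\mathcal T$ over $\Sigma^2$, called the transducer, for the transition relation $\leadsto$. An *instance* is an RTS together with an NFA $\mathcal U$ for the unsafe configurations. It is *safe* if no unsafe configuration is reachable from an initial one. We write $\mathrm{poly}$ for a polynomial in the size of the instance, which includes $\sigma$.

An RTS or instance is *symmetric* if the language of $\mathcal T$ is closed under permuting positions. This can be checked in polynomial space, since closure under exchanging two adjacent letters is an inclusion between NFAs of polynomial size.

**Bounded invariants.** A *clause* for length $\ell$ is a possibly empty disjunction of statements "position $i$ carries the letter $a$", evaluated on $\Sigma^\ell$. A *$b$-formula* is a conjunction of at most $b$ clauses for the same length. It is *inductive* if its set of models is closed under $\leadsto$. Following [ERW25], we let $w\in\mathit{IndInv}_b$ if there is an initial $u$ with $|u|=|w|$ such that $w$ satisfies all inductive $b$-formulas that $u$ satisfies. It is proved there that an NFA for $\mathit{IndInv}_b$ can be computed from the RTS and $b$.

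**Definition 2.1.** An instance is *boundedly provable* if $\mathit{IndInv}_b\cap L(\mathcal U)=\emptyset$ for some $b$. The least such $b$ is its *index*.

**Barriers.** It is convenient to negate formulas and reverse time. Write
$$x\to y\quad\text{if}\quad y\leadsto x\ \text{ or }\ x=y .$$
A *box* is a set $X_1\times\cdots\times X_\ell$ with $X_i\subseteq\Sigma$. The boxes are exactly the complements of clauses. A *$b$-barrier* for a pair $(w,u)$ is a union of at most $b$ boxes that is closed under $\to$, contains $w$, and does not contain $u$. A *test pair* is a pair $(w,u)$ of words of equal length with $w$ unsafe and $u$ initial. By complementation,
$$\mathit{IndInv}_b\cap L(\mathcal U)=\emptyset\iff\text{every test pair has a $b$-barrier.}$$

## 3. Bounded invariants and partitions of the processes

Fix a pair $(w,u)$ of length $\ell$. The *type* of a position $i$ is $(w[i],u[i])$. We write $\tau=(w_\tau,u_\tau)$ for a type and $n_\tau$ for its number of positions.

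A *partition* always means a partition of $[1,\ell]$ in which the positions of each block have the same type. Its *width* is the largest number of blocks of one type. The *hull* of $y\in\Sigma^\ell$ under a partition $\mathcal P$ is the box
$$H_{\mathcal P}(y)=\{x\in\Sigma^\ell \mid \text{for every block $K$, each letter of $x$ on $K$ also occurs in $y$ on $K$}\}.$$
So a block remembers only its set of letters, and a singleton block is tracked exactly. Note that $H_{\mathcal P}(w)=\{w\}$.

**Definition 3.1.** A *run* of $\mathcal P$ is a sequence of steps $x_1\to y_1,\ \ldots,\ x_J\to y_J$, with $J\ge1$, such that $y_J=u$ and $x_j\in H_{\mathcal P}(y_{j-1})$ for all $j$, where $y_0=w$.

**Lemma 3.2.** *For every RTS and every pair $(w,u)$:*

1. *If a partition with $p$ blocks has no run, then there is a $2^{\sigma p}$-barrier.*
2. *If there is a $b$-barrier, then some partition of width at most $2^{\sigma b}$ has no run.*

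*Proof.* (1) Let $B$ be the least set that contains $w$, and contains $y'$ whenever $y\in B$, $x\in H_{\mathcal P}(y)$ and $x\to y'$. It is closed under $\to$, and $u\notin B$ because there is no run. Since $\to$ is reflexive, $B$ is the union of the hulls of its elements. There are at most $2^{\sigma p}$ different hulls.

(2) Put two positions into the same block if they have the same type and every box of the barrier has the same factor at both. The width is at most $2^{\sigma b}$. If a box of the barrier contains $y$, then it contains the hull of $y$. So a run would stay inside the barrier, and could not end in $u$. ∎

**Example 3.3 (Semaphore).** A lock is free ($f$) or taken ($t$), and a process is critical ($c$) or not ($n$). A transition simultaneously changes one $f$ to $t$ and one $n$ to $c$, or does the reverse. The initial configurations are $fn^*$, and a configuration is unsafe if it contains at least two $c$'s. This instance is symmetric and safe.

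Consider the test pair $(tccn^m,\ fnnn^m)$. Suppose that two of the last $m$ positions share a block. Omitting the other $m-2$ of them, we have the run
$$tcc\,nn\to fnc\,nn,\qquad fnc\,nn\to tnc\,cn,\qquad tnc\,nn\to fnn\,nn .$$
Before the last step, the block forgets its critical process. By Lemma 3.2(2), a $b$-barrier requires $2^{4b}\ge m$. So the instance is not boundedly provable.

The following partitions will provide our normal form.

**Definition 3.4.** The *$k$-spotlight* of $(w,u)$ is the partition in which, for every type $\tau$, the first $\min(k,n_\tau)$ positions of type $\tau$ are singletons and the remaining ones, if any, form one block.

## 4. Bounded provability is undecidable

**Theorem 4.1.** *Bounded provability is $\Sigma^0_1$-complete. Hardness holds for safe instances whose transitions are given by rules that rewrite two adjacent letters in any context.*

*Proof.* For membership, try all $b$. For hardness, let $M$ be a deterministic Turing machine with states $Q$ and tape alphabet $\Gamma$, started on a blank one-way infinite tape. We may assume that its head moves in every step, never leaves the tape, and visits every cell unless $M$ halts.

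Let $\Sigma=\Gamma\cup(Q\times\Gamma)\cup\{\bot\}$, and call the letters of $Q\times\Gamma$ *heads*. We give the rules in the direction of $\to$, so $\leadsto$ is defined by their inverses. They are:

- the usual two-letter rules simulating a move of $M$ onto a cell without a head;
- rules rewriting two adjacent heads to $\bot\bot$;
- rules rewriting $\bot a$ and $a\bot$ to $\bot\bot$, for all $a\in\Sigma$.

The initial configurations are $\bot^+$. The only unsafe configuration of length $\ell\ge1$ is the starting configuration $w_\ell$ of $M$ on $\ell$ cells. Every word reachable from $w_\ell$ under $\to$ has one head and no $\bot$, so the instance is safe.

If $M$ halts after $t$ steps, at most $t+1$ words are reachable from $w_\ell$. Singletons are boxes, so these words form a $(t+1)$-barrier.

Assume that $M$ does not halt, and that $B$ is a $b$-barrier for $(w_\ell,\bot^\ell)$ with $\ell=b+1$. For $i\in[1,\ell]$, let $v_i\in B$ be the configuration in which the head first visits cell $i$. Some box of $B$ contains $v_i$ and $v_j$ with $i<j$. It also contains the word obtained from $v_i$ by replacing its $j$-th letter with the head $v_j[j]$. From this word, let the left head follow the computation of $M$ until it first visits cell $j-1$. Now two heads are adjacent, and the other rules lead to $\bot^\ell$. So $\bot^\ell\in B$, a contradiction. ∎

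In particular, no computable function of the size bounds the index of all boundedly provable instances.

## 5. Bounded provability of symmetric systems is in EXPSPACE

Fix a symmetric instance. By Lemma 3.2, it fails to be boundedly provable exactly when, for every $m$, there is a test pair for which all partitions of width at most $m$ have a run. We derive this from one run of one sufficiently large spotlight, as follows.

- We associate networks with the run, and obtain large flows from the singletons of the spotlight (Lemma 5.3).
- We show that large flows yield runs for all partitions of small width (Lemma 5.4).
- We show that flows above a threshold can be made arbitrarily large (Lemma 5.6).
- We choose the spotlight so that the threshold is exceeded (Theorem 5.7).

First, transitions depend only on bounded information about counts. The *count* of a pair $(x,y)$ is the vector in $\mathbb N^{\Sigma^2}$ giving the number of occurrences of each letter pair. Given $\theta$, write $n\approx n'$ if $n=n'$, or if $n,n'\ge\theta$ and $n\equiv n'\pmod\theta$. Extend $\approx$ to vectors componentwise. It is compatible with addition.

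**Lemma 5.1.** *One can compute in exponential time a number $\theta$, with $2\le\theta\le2^{\mathrm{poly}}$, such that whether $x\to y$ holds depends only on the $\approx$-class of the count of $(x,y)$.*

*Proof.* Take a transducer for $\to$ with $t$ states; adding one state to $\mathcal T$ suffices. For $e\in\Sigma^2$, the powers of the Boolean transition matrix of $e$ become periodic after at most $2^{t^2}$ steps, with a period $p_e\le2^{t^2}$. Let $\theta=2^{t^2}\prod_ep_e$. Then $\approx$-equivalent exponents give equal powers. By symmetry, we may sort the letters of $(x,y)$ before running the transducer. ∎

### 5.1. Sketches and their flows

A *capacity* on a finite set $V$ is a map $V\times V\to\{0,1,\infty\}$. A sequence $c_1,\ldots,c_J$ of capacities defines a network with nodes $[0,J]\times V$, in which the edge from $(j-1,p)$ to $(j,q)$ has capacity $c_j(p,q)$. A *route* is a path from layer $0$ to layer $J$ along edges of positive capacity.

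We use the integral flow theorem [FF62] in the following form. If a real-valued flow of value $n\in\mathbb N$ from $(0,p)$ to $(J,q)$ exists, then there are $n$ routes between these nodes, repetitions allowed, that together respect the capacities. This remains true when nodes also have integer capacities.

Fix a pair $(w,u)$. Declare some of the types occurring in it *abundant*, and all other types *rare*. A *sketch* is a run of the partition with one block for each abundant type and a singleton for each position of rare type.

Given a sketch $(x_j\to y_j)_{j\in[1,J]}$ and an abundant type $\tau$, we count positions $i$ of type $\tau$:

- $M_j(a,a')$ is the number with $x_j[i]=a$ and $y_j[i]=a'$;
- $\mathrm{in}_j(a)$ is the number with $y_j[i]=a$;
- $\mathrm{out}_j(a)$, for $j<J$, is the number with $x_{j+1}[i]=a$.

The hull condition says that $\mathrm{out}_j(a)>0$ implies $\mathrm{in}_j(a)>0$. We call $(j,a)$ a *fork* if $\mathrm{in}_j(a)=1<\mathrm{out}_j(a)$. At a fork, the block duplicates its only copy of $a$, which an exactly tracked process cannot do.

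**Definition 5.2.** The *network of $\tau$* is given by the following capacities on $\Sigma$:
$$c_j(a,a')=\begin{cases}0&\text{if $M_j(a,a')=0$ or $(j-1,a)$ is a fork,}\\ 1&\text{otherwise, if } M_j(a,a')<\theta,\\ \infty&\text{otherwise.}\end{cases}$$
A sketch has *value at least $F$* if, for every abundant $\tau$, the network of $\tau$ has a flow of value $F$ from $(0,w_\tau)$ to $(J,u_\tau)$.

The value may exceed the length of the pair. Intuitively, it measures how many exactly tracked processes could follow the sketch in a longer pair.

**Lemma 5.3.** *Assume that the $k$-spotlight of $(w,u)$ has a run, that $n_\tau\le k$ for all rare $\tau$, and that $\min(k,n_\tau)\ge\theta F$ for all abundant $\tau$. Then there is a sketch of value at least $F$.*

*Proof.* The spotlight refines the partition that defines sketches, so its run is a sketch. Let $\{i\}$ be a singleton of abundant type $\tau$. Since $x_{j+1}[i]=y_j[i]$, the nodes $(j,y_j[i])$ form a path from $(0,w_\tau)$ to $(J,u_\tau)$ along edges with $M_j>0$.

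This path meets no fork. Indeed, if $y_j[i]=a$ and $\mathrm{in}_j(a)=1$, then no other block of type $\tau$ contains $a$ in $y_j$, and so $\mathrm{out}_j(a)=1$. Hence the path is a route.

We obtain at least $\theta F$ routes, and fewer than $\theta$ of them use any given edge of capacity $1$. Send $1/\theta$ along each. ∎

### 5.2. From flows to runs

The next lemma is the central step. It uses one sketch to defeat all partitions of a given width, whatever the sizes of their blocks.

**Lemma 5.4.** *Let $m\ge1$, and assume that $(w,u)$ has a sketch of value at least $2m(\sigma^2+1)$. Let $(\tilde w,\tilde u)$ be a pair whose numbers $\tilde n_\tau$ of positions of each type satisfy*
$$\tilde n_\tau=n_\tau\ \text{ for rare }\tau,\qquad \tilde n_\tau\equiv n_\tau\!\!\pmod\theta\ \text{ and }\ \tilde n_\tau\ge2\theta\sigma^2m\ \text{ for abundant }\tau.\tag{$*_m$}$$
*Then every partition of width at most $m$ for $(\tilde w,\tilde u)$ has a run.*

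*Proof.* Fix such a partition. We construct a run $(\tilde x_j\to\tilde y_j)_{j\in[1,J]}$ by assigning a letter pair to every position in every step. Match the rare positions of the two pairs by a type-preserving bijection, and let each behave like its partner in the sketch.

Now fix an abundant type $\tau$. Call an edge $e\in\Sigma^2$ of step $j$ *heavy* if $M_j(e)\ge\theta$, and *light* otherwise.

*Choosing routes.* Call a node $(j,a)$ with $1\le j<J$ *tight* if $\mathrm{in}_j(a)\ge2$ and no heavy edge enters it. The total capacity entering a tight node is at most $\mathrm{in}_j(a)$. Halve the given flow. The result has value $m(\sigma^2+1)$, and sends at most $\mathrm{in}_j(a)/2\le\mathrm{in}_j(a)-1$ through each tight node. By integrality, there are $m(\sigma^2+1)$ routes from $(0,w_\tau)$ to $(J,u_\tau)$ such that

- (R1) each light edge is used by at most one route, and
- (R2) each tight node $(j,a)$ is visited by fewer than $\mathrm{in}_j(a)$ routes.

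By (R1), in each step, any $\sigma^2+1$ of these routes include one that uses a heavy edge. In particular, every step has a heavy edge.

*Assigning letter pairs.* Let $K_0$ be a largest block of type $\tau$, so that $|K_0|\ge2\theta\sigma^2$. In every other block $K$ of type $\tau$, choose $\min(|K|,\sigma^2+1)$ positions as *guides*. Give each guide its own route, which it follows throughout. In step $j$, every remaining position of $K$ copies the letter pair of a guide of $K$ that uses a heavy edge in this step.

Let $X_j(e)$ be the number of positions of type $\tau$ outside $K_0$ that receive $e$ in step $j$. The block $K_0$ supplies what is missing:

- for light $e$, let $Y_j(e)=M_j(e)-X_j(e)$, which is nonnegative by (R1);
- for heavy $e$, choose $Y_j(e)\in[\theta,2\theta-1]$ with $X_j(e)+Y_j(e)\equiv M_j(e)\pmod\theta$.

Then $\sum_eY_j(e)\le2\theta\sigma^2\le|K_0|$, and
$$|K_0|-\sum_eY_j(e)=\tilde n_\tau-\sum_e\big(X_j(e)+Y_j(e)\big)\equiv\tilde n_\tau-n_\tau\equiv0\pmod\theta .$$
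Add this difference to $Y_j(e)$ for one heavy $e$. Finally, assign letter pairs to $K_0$ so that each $e$ is used $Y_j(e)$ times.

*The result is a run.* We have $X_j+Y_j\approx M_j$ for every abundant type. Summing over all types and applying Lemma 5.1 gives $\tilde x_j\to\tilde y_j$. We only used edges with $M_j(e)>0$. Since $x_1=w$ and $y_J=u$, it follows that $\tilde x_1=\tilde w$ and $\tilde y_J=\tilde u$.

It remains to show that $\tilde x_{j+1}$ lies in the hull of $\tilde y_j$ for $1\le j<J$. Rare positions and guides have the same letter in both words. A position that copies a guide in step $j+1$ starts from the letter of that guide in $\tilde y_j$, and the guide is in its block.

Consider $K_0$. Assume $Y_{j+1}(a,a')>0$. Then $M_{j+1}(a,a')>0$, and so $\mathrm{in}_j(a)\ge1$. We must find $a$ on $K_0$ in $\tilde y_j$. If a heavy edge enters $(j,a)$, then $Y_j$ is positive on it, and we are done. Otherwise exactly $\mathrm{in}_j(a)$ positions of type $\tau$ carry $a$ in $\tilde y_j$, and each is a guide or belongs to $K_0$.

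- If $\mathrm{in}_j(a)\ge2$, then by (R2) they are not all guides.
- If $\mathrm{in}_j(a)=1$, suppose that the position is a guide. Its route continues from $(j,a)$, so this node is not a fork, and $\mathrm{out}_j(a)=1$. Hence $M_{j+1}(a,a')=1$, and the guide takes the light edge $(a,a')$. This gives $Y_{j+1}(a,a')=0$, a contradiction. ∎

### 5.3. Pumping sketches

Let $G$ be a directed multigraph whose edges are labelled by capacities on $V$. A path $\pi$ with $J\ge1$ edges defines a network. Let $F_\pi(p,q)\in\mathbb N\cup\{\infty\}$ be its maximum flow from $(0,p)$ to $(J,q)$. We prove the following variant of the results of [GMT25] in Appendix A.

**Lemma 5.5.** *Let $G$ have at most $D$ vertices, let $d=|V|$, and let*
$$\Psi(D,d)=\big((D+1)d^2\big)^{12\cdot9^{d^2}} .$$
*For every nonempty path $\pi$ and every $n$, there is a nonempty path $\pi'$ with the same endpoints such that $F_{\pi'}(p,q)\ge n$ for all $p,q$ with $F_\pi(p,q)>\Psi(D,d)$.*

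It matters below that the exponent does not depend on $D$. Define $\Phi(r)=\Psi\big((r+3)^{\sigma^3},\sigma^3\big)$.

**Lemma 5.6.** *Assume $n_\tau\le r$ for all rare $\tau$. If $(w,u)$ has a sketch of value at least $\Phi(r)+1$, then it has sketches of arbitrarily large value.*

*Proof.* The *profile* of a configuration records, for every type $\tau$ and letter $a$, how many positions of type $\tau$ carry $a$. For abundant $\tau$, this number is capped at $2$. There are at most $(r+3)^{\sigma^3}$ profiles, and they are the vertices of $G$.

Let $H$ denote the hull used in sketches. For all $y,x,y'$ with $x\in H(y)$ and $x\to y'$, add an edge from the profile of $y$ to that of $y'$. Definition 5.2 assigns to this step one capacity on $\Sigma$ for each abundant type. Label the edge with their disjoint union, viewed as a capacity on $V=\Sigma^2\times\Sigma$ whose other entries are $0$. Every sketch then gives a path from the profile of $w$ to that of $u$.

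Conversely, every such nonempty path yields a sketch with the same capacities. Consider an edge given by $y,x,y'$, and let $\bar y$ have the same profile as $y$. Choose a type-preserving permutation $\rho$ of the rare positions such that $\rho y$ and $\bar y$ agree on them. Then $\rho x\in H(\bar y)$, and $\rho x\to\rho y'$ by symmetry. This step has the same target profile and the same counts. It also has the same forks, since profiles record which letters occur exactly once. So the path can be followed step by step from $w$. It ends in $u$, the only configuration with the profile of $u$.

Now apply Lemma 5.5 to the path of the given sketch. ∎

### 5.4. The decision procedure

The product of $\mathcal U$ and $\mathcal I$ is an NFA over $\Sigma^2$ that recognizes the test pairs. Let $\nu$ be its number of states. Define an increasing sequence by
$$r_0=0,\qquad r_{i+1}=\theta\big(\Phi(r_i)+1\big)+(\sigma^2r_i+1)\nu ,$$
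and let
$$N=r_{\sigma^2+1},\qquad \Theta=2\theta\sigma^2(N+1),\qquad \Lambda=\nu(\Theta+\theta)^{\sigma^2}.$$
Since $r_{i+1}+3\le(r_i+3)^{2^{\mathrm{poly}}}$, both $N$ and $\Lambda$ are at most $2^{2^{\mathrm{poly}}}$.

**Theorem 5.7.** *For a symmetric instance, the following are equivalent.*

1. *The instance is boundedly provable.*
2. *No test pair has a run of its $N$-spotlight.*
3. *No test pair of length at most $\Lambda$ has a run of its $N$-spotlight.*
4. *$\mathit{IndInv}_b\cap L(\mathcal U)=\emptyset$ for $b=2^{\sigma^3(N+1)}$.*

*Proof.* An $N$-spotlight has at most $\sigma^2(N+1)$ blocks, so (2) implies (4) by Lemma 3.2(1). Clearly (4) implies (1), and (2) implies (3). Assume now that the $N$-spotlight of a test pair $(w,u)$ has a run. We refute (1) and (3).

There are $\sigma^2$ types, so one of the $\sigma^2+1$ intervals $[r_i+1,r_{i+1}]$, for $i\in[0,\sigma^2]$, contains no $n_\tau$. Fix such an $i$. Declare $\tau$ rare if $n_\tau\le r_i$, and abundant if $n_\tau>r_{i+1}$. Lemma 5.3 gives a sketch of value at least $\Phi(r_i)+1$. By Lemma 5.6, there are sketches of arbitrarily large value.

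We claim that for every $m$ some test pair satisfies $(*_m)$. View $(w,u)$ as a word of types, and fix an accepting path of the product NFA on it. The rare positions cut the word into at most $\sigma^2r_i+1$ factors that contain only abundant types. Each abundant $\tau$ occurs more than $(\sigma^2r_i+1)\nu$ times, and so more than $\nu$ times in one factor. Hence the accepting path contains a cycle that reads $\tau$ and no rare type. Insert $\theta t$ further copies of each of these cycles. This preserves acceptance, the rare counts, and all counts modulo $\theta$. Taking $t$ large proves the claim.

By Lemma 5.4, all partitions of width at most $m$ for such a test pair have a run. Taking $m=2^{\sigma b}$, Lemma 3.2(2) shows that the pair has no $b$-barrier. Since $b$ is arbitrary, (1) fails.

Finally, take $m=N+1$. Condition $(*_m)$ can be checked by counting each type exactly below $\Theta$, and modulo $\theta$ from $\Theta$ on. So the test pairs satisfying it are recognized by an NFA with $\Lambda$ states, and one of them has length at most $\Lambda$. Its $N$-spotlight has width at most $m$, and therefore has a run. So (3) fails. ∎

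**Corollary 5.8.** *Bounded provability of symmetric instances is in EXPSPACE.*

*Proof.* We check nondeterministically that (3) fails. Guess a test pair of length at most $\Lambda$ letter by letter, keeping only the NFA state and the numbers $n_\tau$. Then guess a run of its $N$-spotlight step by step.

By symmetry, it suffices to store, for each type, the multiset of letters on its first $\min(N,n_\tau)$ positions and the set of letters on the others. A step is specified by the counts of letter pairs on these two groups. We check that the counts have the right totals, that their first components give the stored multiset on the first group, and that they lie in the stored set on the second. To check $\to$, we replace the total count by an $\approx$-equivalent one with entries below $2\theta$, and run the transducer on a word with this count. We accept when all positions of each type $\tau$ carry $u_\tau$.

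All stored numbers have exponentially many bits. The result follows from Savitch's theorem and the closure of EXPSPACE under complement. ∎

## 6. Bounded provability of symmetric systems is EXPSPACE-hard

**Counter machines.** We use nondeterministic machines with three counters, initially zero, and with increments, decrements and zero tests. A decrement blocks on zero. Let $E_i=2^{2^i}$. Given a machine $C$ and a number $n$ in unary, it is EXPSPACE-hard to decide whether $C$ has an accepting computation whose counters never exceed $E_n$. This follows from the standard simulation of a tape by three counters [FMR68]; see also [Esp98].

**Description of the instance.** We construct a symmetric instance $\mathcal S(C,n)$, again giving its moves in the direction of $\to$. It has one *controller* and any number of *workers* of levels $0,\ldots,n$. The alphabet consists of $\bot$, the states of the controller, and for each level $i$ a *waiting* letter $z_i$ and *active* letters $(i,Z)$, where $Z\subseteq\{1,2,3\}$ is a set of flags. The unsafe configurations are $q_0\{z_0,\ldots,z_n\}^*$, where $q_0$ is the starting state of the controller. The initial configurations are $\bot^+$.

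Moves apply to words with exactly one controller letter. A move does one of the following:

- it updates the controller and changes the letter of one worker, keeping its level;
- it updates the controller, provided that no letter from a given set occurs;
- if the controller is accepting, it replaces all letters by $\bot$.

*Releasing* a worker of level $i$ means changing $z_i$ to $(i,\emptyset)$. The controller first executes phases $0,\ldots,n$. Phase $0$ releases two workers of level $0$ and checks that $z_0$ does not occur. Phase $i\ge1$ is the following program, where "worker" in the loop conditions means an active worker of level $i-1$.

```
while some worker lacks flag 1:
    give flag 1 to one such worker
    while some worker lacks flag 2:
        give flag 2 to one such worker
        release a worker of level i
    while some worker has flag 2:
        remove flag 2 from one such worker
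check that z_i does not occur
```

A loop body is entered by executing its first instruction, and a loop is left by an absence test. If level $i-1$ has $E_{i-1}$ active workers without flags, then completing the phase takes exactly $E_{i-1}^2=E_i$ releases.

After phase $n$, the controller simulates $C$, and accepts if $C$ does. Counter $f$ is the number of workers of level $n$ that have flag $f$. Each instruction needs a constant number of transducer states, so $\mathcal S(C,n)$ can be constructed in polynomial time.

**Lemma 6.1.** *$\mathcal S(C,n)$ is boundedly provable iff $C$ has no accepting computation bounded by $E_n$.*

*Proof.* If such a computation exists, then the unsafe configuration with $E_i$ workers of each level $i$ leads to a word of $\bot^+$ under $\to$. So the instance is not safe, and not boundedly provable.

Conversely, assume that it is not boundedly provable. By Lemma 3.2(1), the $(E_n+1)$-spotlight of some test pair has a run. The types of this pair are the controller and the levels. The run must complete all phases before it can create $\bot$, and until then every worker carries a letter of its own level.

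We show by induction that level $i$ has exactly $E_i$ workers. The controller and, by the induction hypothesis, all workers of lower levels are singletons. So phase $i$ performs exactly $E_i$ releases. If level $i$ had fewer workers, they would all be singletons, and these releases would be impossible. If it had more, at least $E_i+1$ of them would be singletons. One of these would still carry $z_i$, and the final check of the phase would fail.

Hence all positions are singletons. The run is therefore an actual path of $\to$, and it contains an accepting computation of $C$ bounded by $E_n$. ∎

Together with Corollary 5.8, this proves:

**Theorem 6.2.** *Bounded provability of symmetric instances is EXPSPACE-complete.*

## 7. How large can the index be?

**Theorem 7.1.** *Every boundedly provable symmetric instance has index at most $2^{2^{2^{\mathrm{poly}}}}$. For every $n$, there is a boundedly provable symmetric instance of size polynomial in $n$ whose index is at least $2^{2^{2^n}-1}$.*

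*Proof.* The upper bound is Theorem 5.7(4). For the lower bound, let $C$ use only counter $1$. It adds $2$ any number of times and enters a state $q$. It then subtracts $2$ any number of times, subtracts $1$, tests for zero, and accepts. By parity, $C$ has no accepting computation. So $\mathcal S(C,n)$ is boundedly provable by Lemma 6.1.

Let $B$ be a barrier for a test pair with $E_i$ workers of each level $i$. For every set $A$ of workers of level $n$ of even size, $B$ contains a configuration $v_A$ in which the controller is in $q$ and the workers of level $n$ with flag $1$ are exactly those of $A$.

Suppose that one box of $B$ contains $v_A$ and $v_{A'}$ with $A\ne A'$. Choose a position in the symmetric difference of $A$ and $A'$, and replace the letter of $v_A$ there by that of $v_{A'}$. The resulting word lies in the box, has the controller in $q$, and has an odd counter. It leads to $\bot^+$ under $\to$, a contradiction. So $B$ has at least $2^{E_n-1}$ boxes. ∎

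## 8. Conclusion

For symmetric systems, one computation in exponential space determines whether the search through $\mathit{IndInv}_1,\mathit{IndInv}_2,\ldots$ will ever prove a given regular safety property. If it will not, a single run of the $N$-spotlight explains the failure for all $b$ at once. For systems with communication between neighbours, no such algorithm exists.

We leave open an intermediate case: linearly ordered processes that can test all processes to their left or right, but cannot address a neighbour. Several mutual exclusion algorithms have this form. The proof of Lemma 5.4 distributes moves among processes without regard to their order, and so does not apply to them.

## Appendix A. Proof of Lemma 5.5

We use the flow semigroup of [GMT25] and factorization trees with stabilization as in [Col13]. The only result we assume is Simon's theorem [Sim90]: every nonempty sequence over a finite monoid $S$ is the sequence of leaves of a tree of height at most $9|S|$ in which each inner node is labelled by the product of its children, and has either two children or children that all carry the same idempotent.

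**The monoid.** Let $S$ be the set of pairs $(P,W)$ of binary relations on $V$ with $W\subseteq P$, under componentwise composition. Then $|S|=3^{d^2}$. A capacity is represented by the pair consisting of its positive entries and its infinite entries.

For an idempotent $e=(P,W)$, let $e^\sharp=(P,WPW)$. From $W\subseteq WPW\subseteq P$ it follows that $e^\sharp$ is an idempotent of $S$, and that $ee^\sharp=e^\sharp e=e^\sharp$.

The *rank* of $s\in S$ is $|sS|$. The rank of a product is at most that of each factor. If $e^\sharp\ne e$, then $e^\sharp$ has smaller rank than $e$. Indeed, $e^\sharp S\subseteq eS$, and equality would give $e\in e^\sharp S$, and so $e=e^\sharp e=e^\sharp$.

**Trees.** A *tree* for a path has the edges of the path as its leaves, in order, each labelled by its element of $S$. An inner node is either binary, and labelled by the product of its children, or has children that all carry the same idempotent $e$. In the second case it is *wide* if it has at least $D+2$ children. Its label is $e^\sharp$ if it is wide, and $e$ otherwise.

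**Claim 1.** *Every nonempty path has a tree of height at most $12|S|^2$.*

*Proof.* We maintain a sequence of trees, starting with the leaves. Call a factor of this sequence *unstable* if it can be cut into at least $D+2$ nonempty parts, such that the root labels of each part multiply to the same idempotent $e$, and $e^\sharp\ne e$. A nonempty sequence without unstable factors can be joined into one tree by Simon's theorem, because all wide nodes that arise satisfy $e^\sharp=e$. This adds at most $9|S|$ to the height.

If there is an unstable factor, we perform the following round. Take the shortest prefix containing one, and write it as $\gamma\delta$, where $\delta$ is its shortest unstable suffix. Neither $\gamma$ nor any part of $\delta$ contains an unstable factor. Join each part of $\delta$, and put the resulting trees under a wide node. If $\gamma$ is nonempty, join it and attach it by a binary node. Continue in the same way with the rest of the sequence. If a nonempty remainder without unstable factors is left, join it and attach it to the last tree.

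A round adds at most $9|S|+3$ to the height. Every new root label has a factor $e^\sharp\ne e$, where $e$ is a product of old root labels. So the maximal rank of a root label decreases. After fewer than $|S|$ rounds no unstable factor remains, and we join the sequence. The total height is at most $|S|(9|S|+3)$. ∎

**Claim 2.** *Let $\pi$ have a tree of height at most $h$ with root label $(P,W)$. Then all routes of its network have their pair of endpoints in $P$, and $F_\pi(p,q)\le((D+1)d^2)^h$ for all $(p,q)\notin W$.*

*Proof.* The first assertion holds because $P$ is the composition of the first components of the leaves. We prove the second by induction. It is clear for a leaf. Otherwise let $\kappa=((D+1)d^2)^{h-1}$, and consider a family of routes from $p$ to $q$ that respects the capacities.

If the root is not wide, it has at most $D+1$ children, and $W$ is the composition of their second components. Every route therefore crosses some child between two nodes that are not related by the second component of that child. At most $\kappa$ routes do so for each child and each pair of nodes. This gives at most $(D+1)d^2\kappa$ routes.

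If the root is wide and its children have label $(P,W_0)$, then $W=W_0PW_0$. The portion of a route between the first and the last child has its endpoints in $P$. So the route crosses the first or the last child along a pair outside $W_0$. This gives at most $2d\kappa\le(D+1)d^2\kappa$ routes. ∎

A nonempty path *$n$-realizes* $(P,W)$ if its maximum flow is at least $1$ for every pair in $P$, and at least $n$ for every pair in $W$. If two consecutive paths $n$-realize $s$ and $s'$, then their concatenation $n$-realizes $ss'$.

**Claim 3.** *If a path has a tree with root label $s$, then for every $n\ge1$ some path with the same endpoints $n$-realizes $s$.*

*Proof.* We use induction on the tree. A leaf realizes its own label, and nodes that are not wide are handled by concatenation.

Consider a wide node whose children have label $e=(P,W)$. Replace each child by a path that $3n$-realizes $e$. There are more than $D$ boundaries between consecutive children, so two of them are at the same vertex of $G$. The concatenation thus has the form $\alpha\lambda\beta$, where $\lambda$ is a cycle, and each of $\alpha,\lambda,\beta$ is nonempty and $3n$-realizes $e$. We show that $\alpha\lambda^{3n}\beta$ $n$-realizes $e^\sharp$.

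Only pairs $(p,q)\in WPW$ need an argument. Every pair in $W=W^{d+2}$ is connected by a $W$-path with a repeated intermediate node. Since $W$ is transitive and $WPW\subseteq P$, there are $a,a'\in V$ with
$$(p,a),\ (a,a),\ (a',a'),\ (a',q)\in W\qquad\text{and}\qquad(a,a')\in P .$$
Send $3n$ units from $p$ to $a$ through $\alpha$, and $3n$ units from $a'$ to $q$ through $\beta$. In the $i$-th copy of $\lambda$, send $3n-i$ units from $a$ to $a$, one unit from $a$ to $a'$, and $i-1$ units from $a'$ to $a'$. Flow is conserved, and each of the three flows in a copy respects the capacities. Dividing everything by $3$ gives a flow of value $n$ that respects the capacities. ∎

To prove the lemma, take a tree for $\pi$ as in Claim 1, with root label $(P,W)$. By Claim 2, every pair with $F_\pi(p,q)>\Psi(D,d)$ belongs to $W$. Claim 3 provides $\pi'$. ∎
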